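\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mat}[1]{\begin{pmatrix}#1\end{pmatrix}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\ri}{ri}
\title{Limits of Reformulation in the Strict Complementarity Approach to Error Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we ask which convex problems can be rewritten, by adding variables, as strictly complementary semidefinite programs. For closed convex semialgebraic functions of one variable with a unique minimizer, and formulations valid near that minimizer, we give the exact answer: the function must be sharp with a quadratic remainder, or quadratic with a cubic remainder. In eight variables, we show that the size of an ordinary formulation does not bound the size of a strictly complementary one. We construct problems, indexed by a small $\lambda\ge0$, that have semidefinite formulations of one fixed size and satisfy the same error bounds. For $\lambda>0$ they have strictly complementary formulations, but each needs $\Omega(\log(1/\lambda))$ variables. For $\lambda=0$ they have none. These statements hold for an open set of cost vectors.
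\end{abstract}

\section{Introduction}
Let $f:\R^d\to\R\cup\{+\infty\}$ be closed and convex, with unique minimizer $0$ and $f(0)=0$. Constraints are encoded in the domain of $f$. To minimize $f$ with a conic solver, one passes to a semidefinite program (SDP)
\begin{equation}\tag{$\mathcal P$}\label{P}
\begin{aligned}
&\text{minimize} && g(u)\\
&\text{subject to} && M(u)\succeq0,
\end{aligned}
\end{equation}
and recovers $x=\pi(u)$. Here $u\in\R^m$, the maps $g$, $\pi$, $M$ are affine, and $M(u)$ is symmetric of order $n$.

Ding and Udell \cite{DU} derive error bounds and sensitivity estimates for linear, second order cone and semidefinite programs from strict complementarity. They propose to reach further problems, beginning with quadratic programs (QPs), by converting them to conic form and transferring the bound back. One function has many conic forms, so this proposal raises two questions.
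\begin{itemize}
\item \textbf{Existence:} Which $f$ have a strictly complementary formulation \eqref{P}?
\item \textbf{Size:} If one exists, can its size be bounded by a function of the size of an ordinary formulation?
\end{itemize}

\paragraph{Why the questions matter.}
Strict complementarity also gives local linear convergence of splitting methods \cite{DLY}. It is usually justified by the fact that it holds for generic data \cite{AHO,DJS}. But the data of a reformulation are not generic, even when the original cost is, since the added variables enter in a fixed way.

\paragraph{Our contribution.}
Theorem~\ref{thm:one} settles existence for semialgebraic functions of one variable. For instance, $x^2+|x|^3$ has a strictly complementary formulation, while the strongly convex $C^2$ function $x^2+|x|^{5/2}$ has none. Proposition~\ref{prop:qp} settles it for convex QPs with a unique solution.

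Theorem~\ref{thm:main} answers the question of size negatively. A family of SDPs of fixed size, with a common error bound, has smallest strictly complementary formulations that are finite but arbitrarily large. Its limiting member has none, although it satisfies the natural analogue of the criterion in one variable. Table~\ref{tab} collects these results.

\begin{table}[h]
\centering\small
\begin{tabular}{ll}
\hline
Problem & Strictly complementary formulation\\
\hline
$|x|+|x|^p$, rational $p\ge1$ & exists iff $p=1$ or $p\ge2$\\
$x^2+|x|^p$, rational $p\ge1$ & exists iff $p\in\{1,2\}$ or $p\ge3$\\
convex QP, unique solution & exists iff the QP is strictly complementary\\
$f_\lambda$ of Section~\ref{sec:size}, $\lambda>0$ & least order is $\Omega(\sqrt{\log(1/\lambda)})$ and $O(\log(1/\lambda))$\\
$f_0$ of Section~\ref{sec:size} & does not exist\\
\hline
\end{tabular}
\caption{Summary. All $f_\lambda$ have ordinary formulations of the same size.}\label{tab}
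\end{table}

\paragraph{Paper organization.}
Section~\ref{sec:frame} derives an inequality that strictly complementary formulations of sharp problems must obey. Section~\ref{sec:exist} treats existence and Section~\ref{sec:size} treats size. Section~\ref{sec:disc} discusses earlier work. The appendix proves two approximation lemmas.

\paragraph{Notation.}
Norms are Euclidean (Frobenius for matrices), and $K$ is a positive constant that may change from line to line. Several matrix inequalities are combined block diagonally, and linear equations are imposed by restricting $u$ to an affine subspace. We use two standard facts \cite{BCR,vdD}. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function on $(0,1)$ has a convergent Puiseux expansion at $0$, so it has a limit there if it is bounded.

\section{The structure of strictly complementary formulations}\label{sec:frame}
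We state the conditions in Section~\ref{sec:cond}, reduce to a normal form in Section~\ref{sec:normal}, and prove the basic inequality, Theorem~\ref{thm:root}, in Section~\ref{sec:root}.

\subsection{Analytical conditions}\label{sec:cond}
\begin{definition}[Formulation]
The \emph{value function} of $(M,\pi,g)$ is
\[
h(x)=\inf\{g(u)\mid M(u)\succeq0,\ \pi(u)=x\}.
\]
The triple is a \emph{formulation} of $f$ if, on a neighborhood of $0$, we have $h=f$ and the infimum is attained when finite. It is \emph{exact} if this holds on all of $\R^d$.
\end{definition}

\begin{definition}[Strict complementarity (SC)]
Problem \eqref{P} is SC at a feasible $u_\star$ if some $S_\star\succeq0$ satisfies
\begin{equation}\tag{SC}\label{SC}
g(u)-g(u_\star)=\ip{S_\star}{M(u)}\ \text{ for all }u,\qquad M(u_\star)+S_\star\succ0.
\end{equation}
\end{definition}
Such a $u_\star$ is optimal. For a formulation, convexity of $h$ gives $\pi(u_\star)=0$ and $g(u_\star)=0$. We assume neither Slater's condition nor boundedness of the solution set.

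\paragraph{Other standard cones are included.}
Let $\mathcal K$ be a product of orthants, second order cones and semidefinite cones. Write $\mathcal K=\{x\mid\Lambda(x)\succeq0\}$ using diagonal and arrow blocks. For these cones, the dual strict complementarity of \cite{DU} is equivalent to the dual slack lying in $\ri(\mathcal K^*\cap x_\star^\perp)$. The map $\Lambda^*$ sends $\{S\succeq0\mid S\Lambda(x_\star)=0\}$ onto $\mathcal K^*\cap x_\star^\perp$, and hence relative interior onto relative interior. So their condition implies \eqref{SC} for $\Lambda$ restricted to the affine constraints.

\paragraph{Facial reduction preserves SC.}
Take $\bar u$ in the relative interior of the feasible set. Restrict $u$ to the affine hull of that set, and compress $M$ and $S_\star$ to the range of $M(\bar u)$. This preserves the feasible set and \eqref{SC}, and makes $M(\bar u)\succ0$.

\subsection{A normal form}\label{sec:normal}
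\begin{lemma}\label{lem:normal}
Suppose $f$ has an SC formulation with $m$ variables and order $n$. Then there are $\rho>0$ and linear maps $A,B,C,\pi$ in at most $m$ variables such that
\[
M(u)=\mat{I+A(u)&B(u)\\B(u)^\top&C(u)},\qquad g(u)=\tr C(u)
\]
have the following properties. The order of $M$ is at most $n+1$, the set $\Omega=\{u\mid M(u)\succeq0\}$ is compact, and $M(\bar u)\succ0$ for some $\bar u$. Moreover,
\begin{itemize}
\item[(N1)] $f(\pi u)\le g(u)$ for all $u\in\Omega$;
\item[(N2)] if $f(x)\le\rho$, then some $u\in\Omega$ has $\pi u=x$ and $g(u)=f(x)$.
\end{itemize}
\end{lemma}
\begin{proof}
Choose a closed ball about $0$ on which the formulation is valid, and let $\rho>0$ be less than the minimum of $f$ on its boundary. By convexity, $f$ and $h$ exceed $\rho$ outside the ball. Append the constraint $g(u)\le\rho$ with multiplier zero. Then (N1), (N2) and \eqref{SC} hold. Apply facial reduction and translate $u_\star$ to $0$. A congruence makes $M(0)=\diag(I,0)$ and $S_\star=\diag(0,I)$, which gives the stated form.

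Suppose $\Omega$ has a recession direction $v\ne0$. Since $0\le g\le\rho$ on $\Omega$, we get $g(v)=0$. Hence $C(v)=0$, $B(v)=0$ and $A(v)\succeq0$, and (N1) gives $\pi v=0$. If $A(v)=0$, restrict $u$ to a complement of $v$. Otherwise compress the first block to $\ker A(v)$, obtaining $M'$. The feasible set grows, so (N2) persists. If $M'(u)\succ0$, then $M(u+tv)\succ0$ for large $t$, so $f(\pi u)\le g(u)\le\rho$. Such $u$ are dense in the new feasible set, and $f$ is lower semicontinuous, so these inequalities persist too. Each step removes a variable or lowers the order, so the process ends.
\end{proof}

Fix a normal form. Split the variable space as $U_0\oplus U_1\oplus U_2$, where
\[
U_0=\ker B\cap\ker C,\qquad U_0\oplus U_1=\ker C,
\]
and write $u=u_0+u_1+u_2$. Call $f$ \emph{sharp} if $f(x)\ge\kappa\|x\|$ for some $\kappa>0$ and all $x$.

\begin{lemma}\label{lem:scale}
\begin{enumerate}
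\item For $u\in\Omega$, we have $\|u_1\|\le K\sqrt{g(u)}$ and $\|u_2\|\le Kg(u)$.
\item The map $\pi$ vanishes on $U_0$. It vanishes on $\ker C$ if and only if $f$ is sharp.
\item Each affine $\ell$ that is nonnegative on $\Omega$ equals $\ip{Z}{M(\cdot)}$ for some $Z\succeq0$ with $\tr Z\le K\ell(\bar u)$.
\end{enumerate}
\end{lemma}
\begin{proof}
On $\Omega$ we have $\|C(u)\|\le g(u)$ and $\|B(u)\|^2\le\tr(I+A(u))\,g(u)\le Kg(u)$. Since $C$ is injective on $U_2$ and $B$ is injective on $U_1$, part 1 follows.

For $v\in U_0$ and small $t$, the point $tv$ is feasible with cost zero, so $\pi v=0$. If $\pi$ vanishes on $\ker C$, then part 1 and (N2) give $\|x\|\le Kf(x)$ when $f(x)\le\rho$, and hence for all $x$ by convexity. Conversely, let $f$ be sharp and $v\in\ker C$. Choose $L$ with $LC(\bar u)\succ B(v)^\top B(v)$. By a Schur complement, $tv+Lt^2\bar u\in\Omega$ for small $t$. Its cost is $O(t^2)$, so (N1) gives $\pi v=0$.

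Strong duality gives $\ell=\ip Z{M(\cdot)}+\nu$ with $Z\succeq0$ and $\nu\ge0$. As $\Omega$ is compact, some $Z_0\succ0$ is orthogonal to the range of the linear part of $M$. Thus $\ip{Z_0}{M(\cdot)}$ is a positive constant, and a multiple of $Z_0$ absorbs $\nu$. Evaluating at $\bar u$ bounds the trace.
\end{proof}

\subsection{The square root inequality}\label{sec:root}
Consider a valid inequality $\ell\ge0$ that is nearly tight at a nearly optimal $u$. The next theorem shows that $\sqrt{\ell(0)}$ is then nearly a \emph{linear} function of $u$.

\begin{theorem}\label{thm:root}
Let $f$ be sharp, and fix a normal form of an SC formulation. There is a $K$ with the following property. Let $\ell(u)$ be an affine function of $(\pi u,g(u))$ that is nonnegative on $\Omega$, with $\epsilon=\ell(0)>0$. Then some matrix $Y$ with $\|Y\|^2\le K\ell(\bar u)$ satisfies, for all $u\in\Omega$,
\begin{equation}\label{root}
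\bigl|\sqrt\epsilon-\ip Y{B(u_2)}\bigr|\le\bigl(1+K\sqrt{g(u)}\bigr)\sqrt{\ell(u)}+K\sqrt{\epsilon\,g(u)}.
\end{equation}
\end{theorem}
\begin{proof}
Take $Z$ from Lemma~\ref{lem:scale}, partitioned like $M$. Then $\tr Z_{11}=\epsilon$ and $\|Z_{12}\|^2\le\epsilon\tr Z$. Set $Y=-Z_{12}/\sqrt\epsilon$. Both $\pi$ and $g$ vanish on $\ker C$, so $\ell$ is constant along $\ker C$. This means
\[
\ip{Z_{11}}{A(u_0)}=0,\qquad \ip{Z_{11}}{A(u_1)}+2\ip{Z_{12}}{B(u_1)}=0.
\]
With $\Pi=\diag(I,0)$, we therefore have
\begin{align*}
\tr(\Pi ZM(u))&=\epsilon+\ip{Z_{11}}{A(\tfrac12u_1+u_2)}+\ip{Z_{12}}{B(u_2)},\\
\tr(\Pi Z\Pi M(u))&=\epsilon+\ip{Z_{11}}{A(u_1+u_2)}.
\end{align*}
By Lemma~\ref{lem:scale}, both terms containing $A$ have modulus at most $K\epsilon\sqrt{g(u)}$. Cauchy--Schwarz, applied to $Z^{1/2}\Pi M(u)^{1/2}$ and $Z^{1/2}M(u)^{1/2}$, gives
\[
\tr(\Pi ZM(u))^2\le\tr(\Pi Z\Pi M(u))\,\ell(u).
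\]
Take square roots and divide by $\sqrt\epsilon$.
\end{proof}

The constant $K$ depends on the formulation, but the coefficient of $\sqrt{\ell(u)}$ tends to $1$ as $g(u)\to0$. This is what will make the size bound uniform over all formulations.

\section{Application: existence}\label{sec:exist}
We state the criterion first. Necessity is proved in Section~\ref{sec:nec} and sufficiency in Section~\ref{sec:suf}. Section~\ref{sec:qp} treats QPs.

\begin{theorem}\label{thm:one}
Let $f:\R\to\R\cup\{+\infty\}$ be closed, convex and semialgebraic, with unique minimizer $0$ and $f(0)=0$. Then $f$ has an SC formulation if and only if one of the following holds.
\begin{enumerate}
\item[(a)] For each sign, either $f(\pm x)=+\infty$ for all $x>0$, or $f(\pm x)=\gamma_\pm x+O(x^2)$ as $x\downarrow0$, with $\gamma_\pm>0$.
\item[(b)] $f(x)=\gamma x^2+O(|x|^3)$ as $x\to0$, with $\gamma>0$.
\end{enumerate}
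\end{theorem}

\begin{remark}[Failure on an open set of costs]
For every $|c|<1$, the function $|x|+|x|^{3/2}-cx$ is sharp, so it satisfies a linear error bound. Yet it has no SC formulation.
\end{remark}

\subsection{Necessity}\label{sec:nec}
\paragraph{The sharp case.}
Suppose $f$ is sharp and finite at some positive point. The negative side is symmetric. For small $x>0$, let $\epsilon(x)=xf'(x)-f(x)\ge0$ and
\[
\ell(u)=g(u)-f'(x)\,\pi u+\epsilon(x).
\]
By (N1), $\ell\ge0$ on $\Omega$. It vanishes at the point that (N2) provides for $x$, and $\ell(\bar u)$ is bounded as $x\downarrow0$. Theorem~\ref{thm:root} gives $\sqrt\epsilon\le Kf(x)+K\sqrt{\epsilon f(x)}$, so $\epsilon(x)=O(x^2)$. Hence $(f(x)/x)'=\epsilon(x)/x^2$ is bounded, which proves (a).

\paragraph{The remaining case.}
If $f$ is not sharp, Lemma~\ref{lem:scale} gives $e\in U_1$ with $\pi e=1$. We may choose $U_2\subset\ker\pi$. For $t\ne0$, substitute $u=v_0+tv_1+t^2v_2$ and multiply $M(u)$ on both sides by $\diag(I,t^{-1}I)$. The result is
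\[
M_t(v)=\mat{I+A(v_0+tv_1+t^2v_2)&B(v_1+tv_2)\\B(v_1+tv_2)^\top&C(v_2)},
\]
which is polynomial in $t$. For large $L$, the point $\hat v=e+L\bar u_2$ has $\pi\hat v=1$ and $M_0(\hat v)\succ0$. So $M_t(\hat v)\succeq\kappa I$ for some $\kappa>0$ and all small $|t|$. By (N1) and (N2),
\[
\nu(t):=f(t)/t^2=\min\{g(v)\mid\pi v=1,\ M_t(v)\succeq0\}\le g(\hat v).
\]
By Lemma~\ref{lem:scale}, the minimizers $v$ are uniformly bounded, and $1=\pi v_1\le K\sqrt{\nu(t)}$.

Let $t,t'$ be small and nonzero, of either sign, and let $v$ be optimal for $t$. Then $M_{t'}(v)\succeq-K|t-t'|I$. Mixing $v$ with $\hat v$, with weight $K|t-t'|/\kappa$ on $\hat v$, gives a feasible point for $t'$. Thus $\nu(t')\le\nu(t)+O(|t-t'|)$. So $\nu$ extends to a positive Lipschitz function across $0$, which proves (b).

\subsection{Sufficiency}\label{sec:suf}
We build programs with three rules. Each program is SC at a point where $\pi$ and $g$ vanish, and its value function is attained where finite.

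\paragraph{Inactive planar constraints.}
Every convex semialgebraic $P\subset\R^2$ is an affine image of a set $\{v\mid N(v)\succeq0\}$ with $N$ affine \cite[Theorem 6.8]{Sch}. After facial reduction, each interior point of $P$ has a preimage with $N(v)\succ0$. Consider minimizing $\xi$ subject to
\begin{equation}\label{block}
\mat{k&t\\t&\xi}\succeq0,
\end{equation}
linear equations, and the condition that an affine function of the variables lies in $P$. Suppose a feasible point has $t=\xi=0$ and $k>0$, and is mapped into $\intr P$. Then the program is SC over this point, with multiplier $\diag(0,1)$ on \eqref{block} and $0$ on $N$.

\paragraph{Conjugation.}
Given a program as above, apply facial reduction and translate $u_\star$ to $0$. By strong duality, the conjugate of its value function is
\[
H(x)=\min\bigl\{\ip{Z}{M(0)}\bigm| Z\succeq0,\ \ip Z{M(u)-M(0)}=g(u)-x\,\pi u\ \text{ for all }u\bigr\}.
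\]
As a program in $(Z,x)$, this is SC at $(S_\star,0)$, with multiplier $M(0)$.

\paragraph{Sums.}
Place two programs side by side and add their costs. Imposing $\pi=\pi_1=\pi_2$ gives the sum of the value functions, and setting $\pi=\pi_1+\pi_2$ gives their infimal convolution. Both preserve SC.

\paragraph{Case (a).}
It suffices to construct, for each finite side, a value function that equals $f$ near $0$ on that side and is $+\infty$ on the other. Their infimal convolution then equals $f$ near $0$. If neither side is finite, there is nothing to prove.

Consider the positive side. The function $\psi(x)=f(x)/x$, with $\psi(0)=\gamma_+$, is nondecreasing. Its Puiseux expansion shows that on a short interval $[0,x_0]$ it has bounded derivative, and is either convex, or concave with $\psi'>0$.

If $\psi$ is convex, let
\[
P=\{(k,z)\mid kx/4-z\le\psi(x)\text{ for all }x\in[0,x_0]\}.
\]
Use \eqref{block} with $(k,t-y)\in P$ and $\pi=y$. For small $k>0$ we have $(k,0)\in\intr P$, so the program is SC. Its conjugate is $+\infty$ for $x<0$. For $0\le x<x_0$, maximizing first over $t$ and $\xi$ gives
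\[
H(x)=x\sup\{kx/4-z\mid(k,z)\in P,\ k\ge0\}=x\psi(x)=f(x).
\]

If $\psi$ is concave with $\psi'>0$, let $t(x)=\sqrt{xf'(x)-f(x)}=x\sqrt{\psi'(x)}$. After shrinking $x_0$, we have $t'>0$. Define $\chi(t(x))=f'(x)$ and $\chi(0)=\gamma_+$. Since $2tt'=xf''$,
\[
\chi'(t(x))=2t(x)/x=2\sqrt{\psi'(x)}.
\]
So $\chi$ is concave with finite slope at $0$, and we extend it to $t<0$ with that slope. Use \eqref{block} with $k=1$, $\pi=y$, and the planar constraint $y\le\chi(t)$, $t\le t(x_0)$. The origin is interior, so the program is SC. Its conjugate is $+\infty$ for $x<0$. For $0<x<x_0$, the concave function $x\chi(t)-t^2$ is stationary at $t(x)$, so $H(x)=xf'(x)-t(x)^2=f(x)$. Also $H(0)=0$.

\paragraph{Case (b).}
If $\phi$ is semialgebraic, concave and positive near $0$, then $x^2/\phi(x)$ has an SC formulation. Indeed, use \eqref{block} with $\pi=t$ and the planar constraint $k\le\phi(t)$, $|t|\le x_0$.

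Choose a rational $\eta\in(0,\frac12)$ such that $f(x)=\gamma x^2+\kappa_\pm|x|^3+O(|x|^{3+2\eta})$ on the two sides. Take $L>0$ with $\kappa_\pm+L\gamma^2/2>0$. Apply the construction above to
\[
F(y)=\frac{y^2}{2\gamma(1-L|y|-|y|^{1+\eta})}=\frac{y^2+L|y|^3+|y|^{3+\eta}}{2\gamma}+O(y^4)
\]
on a short interval, and let $H$ be the conjugate. The maximizer of $xy-F(y)$ is $y=\gamma x+O(x^2)$, so
\[
H(x)=\tfrac12\gamma x^2-\tfrac12L\gamma^2|x|^3-\tfrac12\gamma^{2+\eta}|x|^{3+\eta}+O(x^4).
\]
It follows that
\[
\phi(x):=\frac{x^2}{f(x)-H(x)}=\frac2\gamma-\kappa'_\pm|x|-\kappa''|x|^{1+\eta}+O(|x|^{1+2\eta}),
\]
with $\kappa'_\pm,\kappa''>0$. Differentiating the Puiseux series shows that $\phi$ is concave on each side of $0$, and its kink at $0$ is concave. The sum rule now applies to $f=H+x^2/\phi$. This completes the proof of Theorem~\ref{thm:one}.

\subsection{Quadratic programming}\label{sec:qp}
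For QPs, the route proposed in \cite{DU} cannot remove a failure of strict complementarity.

\begin{proposition}\label{prop:qp}
Let $f(x)=\frac12\|Rx\|^2+q^\top x$ on $\{x\mid Gx\le b\}$ have the unique minimizer $0$. Then $f$ has an SC formulation if and only if some Lagrange multiplier is positive on every active constraint.
\end{proposition}
\begin{proof}
Given such a multiplier $\zeta$, minimize $\xi/2+q^\top x$ subject to $b-Gx\ge0$ and $\left(\begin{smallmatrix}I&Rx\\x^\top R^\top&\xi\end{smallmatrix}\right)\succeq0$. The multipliers $\zeta$ and $\diag(0,\frac12)$ satisfy \eqref{SC}.

Conversely, take a normal form and let $y\in\partial f(0)$. By Lemma~\ref{lem:scale}, $g(u)-\ip y{\pi u}=\ip Z{M(u)}$ for some $Z\succeq0$. Setting $u=0$ gives $Z_{11}=0$, so $Z_{12}=0$ and $-\ip y{\pi u}\le Kg(u)$ on $\Omega$. By (N2) and convexity, $-y/K\in\partial f(0)$. As $y$ was arbitrary, $0\in\ri\partial f(0)$. This relative interior consists of the vectors $q+G^\top\zeta$ with $\zeta$ positive on the active constraints and zero on the others.
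\end{proof}

\section{Application: size}\label{sec:size}
Write a point of $\R^8$ as $x=(a,b,\tau)$, where $a(s)=\sum_{k=0}^2a_ks^k$ and $b(s)=\sum_{k=0}^3b_ks^k$ are polynomials. Let $T$ be the closed convex pointed cone
\[
T=\bigl\{x\bigm| |a_k|\le40^{-k}a_0,\ \ |b_k|\le40^{-k}b_0\ \ (k\ge1),\ \ b_0\le\tau,\ \ a_0^3\le b_0\tau^2\bigr\}.
\]
For $0\le\lambda\le10^{-5}$, set $\beta(s)=b(s)+\lambda b_0(1-s^4)$ and
\[
D_\lambda=\bigl\{x\in T\bigm|\tau\le1,\ \ a(s)^3\le\beta(s)^2\text{ for all }s\in[-1,1]\bigr\}.
\]
For $x\in T$ and complex $|z|\le4$, we have
\begin{equation}\label{near}
|a(z)-a_0|\le a_0/8,\qquad|\beta(z)-b_0|\le b_0/8.
\end{equation}
In particular $a,\beta\ge0$ on $[-1,1]$, so $D_\lambda$ is compact and convex. Fix any $c\in\intr T^*$. Let $f_\lambda(x)=\ip cx$ on $D_\lambda$, and $f_\lambda=+\infty$ elsewhere.

\begin{theorem}\label{thm:main}
Let $0\le\lambda\le10^{-5}$ and $c\in\intr T^*$.
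\begin{enumerate}
\item The function $f_\lambda$ is sharp, with a constant independent of $\lambda$. Moreover, $\dist(x,D_\lambda)\le2\|x\|^2$ for all $x\in T$ with $\|x\|\le\frac12$.
\item It has an exact formulation whose order and number of variables are absolute constants. On the feasible set of this formulation, $\|u\|^2\le Kg(u)$, with $K$ independent of $\lambda$.
\item If $\lambda>0$, it has an exact SC formulation of order $O(\log(1/\lambda))$.
\item If $\lambda>0$, every SC formulation with $m$ variables and order $n$ satisfies
\[
\min\{m,n^2\}\ge\frac1{14}\log_{10}\frac1{2\lambda}-1.
\]
If $\lambda=0$, there is no SC formulation.
\end{enumerate}
\end{theorem}

\begin{remark}[The error bounds do not detect the obstruction]
Part 1 says that $f_\lambda$ is sharp and that $D_\lambda$ agrees with the cone $T$ up to a quadratic remainder. This is the analogue of condition (a) in Theorem~\ref{thm:one}. Part 2 says that an SDP of fixed size already has a quadratic error bound at feasible points. It is the hypothesis of \cite{DU} that has unbounded cost.
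\end{remark}

\begin{proof}[Proof of part 1]
Sharpness follows from $D_\lambda\subset T$. Let $x\in T$ have $\tau\le\frac12$. Then $a(s)^3\le2\tau^2b(s)\le(b(s)+\tau^2)^2$ on $[-1,1]$. So $(a,b+\tau^2,\tau+\tau^2)\in D_\lambda$.
\end{proof}

We prove part 4 next, and then construct the two formulations.

\subsection{The lower bound}\label{sec:lower}
We use the following lemma, proved in the appendix. A function $k(s,j)$ has rank at most $r$ if it is a sum of $r$ products $y(s)v(j)$.

\begin{lemma}\label{lem:rank}
Suppose $k$ has rank less than $N$, and $|k(s,j)-(1+js)^{3/2}|\le\eta$ for all $|s|\le1$ and $|j|\le1/120$. Then $\eta\ge10^{-7N}$.
\end{lemma}

Take a normal form of an SC formulation of $f_\lambda$.

\paragraph{Points.}
For $|j|\le1/120$ and $0<\theta\le1$, the point
\[
x(j,\theta)=\bigl(\theta^2(1+js)^2,\ \theta^3(1+js)^3,\ \theta^{3/2}\bigr)
\]
lies in $D_\lambda$. Here $s$ is the indeterminate. For small $\theta$, use (N2) to choose a preimage $u(j,\theta)$, semialgebraically in $\theta$. Its cost is $O(\theta^{3/2})$. By Lemma~\ref{lem:scale}, $u_2(j,\theta)/\theta^{3/2}$ is bounded, so it converges to some $v_j$ as $\theta\downarrow0$.

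\paragraph{Inequalities.}
For $|s|\le1$ and $0<w\le1$, the AM--GM inequality shows that
\[
\ell_{s,w}=w^3-3w\,a(s)+2\beta(s)
\]
is nonnegative on $D_\lambda$. By (N1) it is nonnegative on $\Omega$, when composed with $\pi$. Its value at $0$ is $w^3$, and its value at $\bar u$ is bounded. Choose the matrix $Y(s,w)$ of Theorem~\ref{thm:root} semialgebraically in $w$. It is bounded, so it converges to some $Y_s$ as $w\downarrow0$.

\paragraph{Pair them.}
Set $w=\theta(1+js)$. Then
\[
\ell_{s,w}(x(j,\theta))=2\lambda\theta^3(1-s^4)\le2\lambda\theta^3.
\]
Divide \eqref{root} by $\theta^{3/2}$ and let $\theta\downarrow0$. The terms containing $K$ vanish, and we obtain
\[
\bigl|(1+js)^{3/2}-\ip{Y_s}{B(v_j)}\bigr|\le\sqrt{2\lambda}.
\]
The function $\ip{Y_s}{B(v_j)}$ has rank at most $m$. Its rank is also at most the number of entries of $B$, which is at most $(n+1)^2/4\le n^2$. Lemma~\ref{lem:rank} with $N=\min\{m,n^2\}+1$ gives $2\lambda\ge10^{-14N}$. This proves part 4.

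\subsection{Polynomial certificates}\label{sec:cert}
Both constructions certify $a^3\le\beta^2$ with auxiliary polynomials. One needs only bounded degree. The other needs a degree that grows with $\log(1/\lambda)$, but keeps the auxiliary polynomials of size $O(\tau)$.

\begin{lemma}\label{lem:cert}
Let $x\in D_\lambda$. The following inequalities can be satisfied on $[-1,1]$.
\begin{enumerate}
\item For a polynomial $q$ of degree at most an absolute constant,
\[
0\le q\le2\sqrt{a_0},\qquad(3a+q^2)^2\le16q\beta.
\]
\item If $\lambda>0$, for polynomials $t,r$ of degree $O(\log(1/\lambda))$,
\[
0\le t\le5\tau,\qquad r\ge0,\qquad t^2\le\beta,\qquad r^2\le a\beta,\qquad a^2\le tr.
\]
\end{enumerate}
\end{lemma}

The proof uses an interpolation lemma from the appendix. Write $\|\phi\|_\circ=\max_{|z|\le4}|\phi(z)|$.

\begin{lemma}\label{lem:interp}
Let $R\ne0$ be a real polynomial of degree at most $8$. Let $\phi$ be holomorphic near $\{|z|\le4\}$ and real on the real axis. For each $k\ge1$, some real polynomial $p$ of degree less than $k+8$ satisfies
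\[
|\phi(s)-p(s)|\le2\cdot6^8\cdot4^{-k}\,\|\phi\|_\circ\,\frac{|R(s)|}{\|R\|_\circ}\qquad(|s|\le1).
\]
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:cert}]
If $16a_0^3\le b_0^2$, constants suffice. Take
\[
q=\sqrt{a_0},\qquad t=2\sqrt{a_0^3/b_0},\qquad r=\tfrac34\sqrt{a_0b_0},
\]
with all three zero if $b_0=0$. The inequalities follow from \eqref{near} and $a_0^3\le b_0\tau^2$.

Now let $b_0^2<16a_0^3$. Then $b_0<16\tau^2$, so $t\le5\tau$ will follow from $t^2\le\beta$. The other inequalities are unchanged when $(a,\beta,q,t,r)$ is multiplied by $(\theta^2,\theta^3,\theta,\theta^{3/2},\theta^{5/2})$. We may therefore assume $a_0=1$, and then $\frac12\le b_0\le4$. All constants below are absolute.

Let
\[
\alpha=\sqrt a,\qquad\mu=\beta-\alpha^3,\qquad R=\beta^2-a^3=\mu(\beta+\alpha^3).
\]
By \eqref{near}, $\alpha$ is holomorphic on the disc $|z|\le4$ and $|\alpha-1|\le\frac18$ there. Also $|R|$ and $|\mu|$ are comparable on the disc, and $\mu\ge0$ on $[-1,1]$.

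Write $a=\alpha_0^2+\Delta z^2$, where $\alpha_0=1+a_1z/2$. Then
\[
\alpha^3=\alpha_0^3+\tfrac32\Delta z^2\alpha_0+\tfrac38\Delta^2z^4/\alpha_0+O(z^6).
\]
The coefficient of $z^4$ in $\mu$ is thus $-\lambda b_0-\frac38\Delta^2$. Cauchy's estimate gives
\begin{equation}\label{Rlow}
\|R\|_\circ\ge(\lambda+\Delta^2)/K.
\end{equation}

\emph{Construct $q$.} If $\Delta=0$, take $q=\alpha_0=\alpha$. Otherwise apply Lemma~\ref{lem:interp} to $\phi=\alpha-\alpha_0=\Delta z^2/(\alpha+\alpha_0)$, which has $\|\phi\|_\circ\le16|\Delta|$, and set $q=\alpha_0+p$. Using $|R(s)|\le\|R\|_\circ$ and \eqref{Rlow},
\[
(q-\alpha)^2\le K16^{-k}\Delta^2\,\frac{|R(s)|}{\|R\|_\circ}\le K16^{-k}\mu.
\]
Since $\mu$ is bounded, an absolute choice of $k$ gives $|q-\alpha|\le\frac18$ and $(q-\alpha)^2\le\mu/2$. Then $\frac34\le q\le\frac54$, and
\[
(3a+q^2)^2-16q\beta=(q-\alpha)^2(q^2+2q\alpha+9\alpha^2)-16q\mu\le8\mu-12\mu\le0.
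\]

\emph{Construct $t$ and $r$.} Let
\[
\omega=(\beta/\alpha^3)^{1/6},\qquad t_0=\sqrt\beta/\omega,\qquad r_0=\alpha t_0.
\]
These functions are holomorphic on the disc, with moduli bounded above and below. On $[-1,1]$ we have $1-1/\omega\ge\mu/K$. By Lemma~\ref{lem:interp} and \eqref{Rlow}, polynomials $t,r$ of degree less than $k+8$ approximate $t_0,r_0$ within $K4^{-k}\mu/\lambda$. For a suitable $k=O(\log(1/\lambda))$, the ratios $t/t_0$ and $r/r_0$ therefore lie in $[1/\omega,\omega]$. Hence $0\le t\le\sqrt\beta$, $0\le r\le\sqrt{a\beta}$, and $tr\ge t_0r_0/\omega^2=a^2\omega^2\ge a^2$.
\end{proof}

\subsection{The two formulations}
A real symmetric matrix polynomial $G$ of degree at most $2e$ is positive semidefinite on $[-1,1]$ if and only if
\[
G=U^\top U+(1-s^2)V^\top V
\]
for real matrix polynomials $U,V$ of degrees at most $e$ and $e-1$ \cite{DS}. For $G$ of order at most $2$, this is a homogeneous semidefinite constraint on two Gram matrices of order $O(e)$. Integrating $\tr G$ over $[-1,1]$ shows that their norms are at most $K_e\|G\|$.

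The cone $T$ is described by linear inequalities and, with one extra variable $y$, by
\[
\mat{a_0&y\\y&b_0}\succeq0,\qquad\mat{\tau&a_0\\a_0&y}\succeq0.
\]
Both formulations contain these constraints and $\tau\le1$, and have $\pi=x$ and $g=\ip cx$. Below, $\mathbf q$ and $\mathbf t$ are the coefficient vectors of $q$ and $t$. For a symmetric matrix $P$, let $p(s)=\sum_{i,j\ge0}P_{ij}s^{i+j}$.

\begin{proof}[Proof of part 2]
Impose
\[
\mat{1&\mathbf q^\top\\\mathbf q&P}\succeq0,\qquad\tr P\le K_0a_0,\qquad\mat{4q&3a+p\\3a+p&4\beta}\succeq0\ \text{ on }[-1,1].
\]
The first constraint gives $p\ge q^2$. So $16q\beta\ge(3a+q^2)^2\ge16qa^{3/2}$ by AM--GM. This yields $a^3\le\beta^2$ where $q>0$, and $a=0$ where $q=0$. Conversely, for $x\in D_\lambda$, take $q$ from Lemma~\ref{lem:cert} and $P=\mathbf q\mathbf q^\top$. The trace constraint holds for an absolute $K_0$, since $q$ has bounded degree and $|q|\le2\sqrt{a_0}$ on $[-1,1]$.

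On the feasible set, $x$, $y$ and $P$ are $O(g)$, and $g$ is bounded. So $\mathbf q$ and the Gram matrices are $O(\sqrt g)$, uniformly in $\lambda$.
\end{proof}

\begin{proof}[Proof of part 3]
Impose
\begin{equation}\label{inhom}
\mat{1&\mathbf t^\top\\\mathbf t&P}\succeq0,
\end{equation}
together with $P\succeq0$ and, on $[-1,1]$,
\[
p\le\beta,\qquad t\le5\tau,\qquad\mat{a&r\\r&\beta}\succeq0,\qquad\mat{t&a\\a&r}\succeq0.
\]
These give $a^4\le t^2r^2\le a\beta^2$, so $x\in D_\lambda$. Conversely, Lemma~\ref{lem:cert} with $P=\mathbf t\mathbf t^\top$ lifts each $x\in D_\lambda$. The order is $O(\log(1/\lambda))$.

It remains to verify \eqref{SC} at $u=0$. All constraints except \eqref{inhom} and $\tau\le1$ are homogeneous. Collect them as $\Lambda(u)\succeq0$, with $\Lambda$ linear. On this cone, $x=0$ forces $y$, $t$, $r$ and $P$ to vanish, and then the Gram matrices as well. So $\ip cx$ is positive at every nonzero point of the cone. The same is true of $\ip cx-\delta\tr P$ for small $\delta>0$.

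This functional lies in the interior of the dual cone, which is the image under $\Lambda^*$ of the positive definite matrices. Hence, for some $S\succ0$,
\[
\ip cx=\ip S{\Lambda(u)}+\delta\tr P.
\]
Take the multiplier $S$ on $\Lambda$, the multiplier $\diag(0,\delta I)$ on \eqref{inhom}, and $0$ on $\tau\le1$. Adding $M(0)$ makes every block positive definite.
\end{proof}

\section{Discussion}\label{sec:disc}
We have determined when reformulation achieves strict complementarity in one variable, and have shown that its cost has no bound in terms of size in eight. We now relate these results to earlier work.

\paragraph{Strict complementarity of a given program.}
The estimate in part 1 of Lemma~\ref{lem:scale} is the one behind the quadratic error bounds of Sturm \cite{Stu} and of Ding and Udell \cite{DU}. The reductions in Lemma~\ref{lem:normal} are facial reduction in the sense of Borwein and Wolkowicz \cite{BW}. De Carli Silva and Tun\c cel \cite{CT} characterize strict complementarity through relative interiors of normal cones, and Proposition~\ref{prop:qp} is an elementary consequence of that viewpoint. Pataki \cite{Pat} gives a normal form for all SDPs that fail strict complementarity. His reformulations are row operations and congruences, which preserve the failure. Ours may add any number of variables. The genericity theorems \cite{AHO,DJS} do not conflict with our open sets of costs, because these costs occupy a proper subspace of the lifted cost space.

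\paragraph{Extended formulations.}
Bounding size by pairing points with the multipliers of valid inequalities goes back to Yannakakis \cite{Yan} and, for general cones, to Gouveia, Parrilo and Thomas \cite{GPT}. The closest result that we know is by Kaibel and Walter \cite{KW}. They show that requiring a linear extension to be a simple polytope, which is a nondegeneracy condition, can increase its size exponentially. For a fixed size there are only finitely many combinatorial types of polytopes. In Theorem~\ref{thm:main}, the ordinary size is fixed and the required size is unbounded, because \eqref{root} forces a formulation to approximate a function of infinite rank. Scheiderer's theorem \cite{Sch} provides a formulation of every closed convex semialgebraic function of one variable. Theorem~\ref{thm:one} identifies, among those with a unique minimizer, the ones for which a local formulation can be made SC.

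\paragraph{What remains open.}
Our bounds on the order in Theorem~\ref{thm:main} differ by a square. We do not know whether some family of fixed size needs SC formulations of size polynomial in $1/\lambda$, or whether eight is the least dimension for unbounded size. We have no criterion for general functions of several variables. Our results do not address nonlinear changes of variables, relaxations that preserve only the solution set, or formulations over other cones such as power cones.

\appendix
\section{Proofs for Section~\ref{sec:size}}

\begin{proof}[Proof of Lemma~\ref{lem:rank}]
Put $j=\sigma/120$ and $L=4N$. Consider a polynomial of degree at most $L$ that is bounded by $1$ on $[-1,1]$. By Bernstein's growth inequality \cite{DL}, it is bounded by $(1+\sqrt2)^L\le3^L$ on the unit circle, and hence so are its coefficients. By duality, for each $0\le i<N$ there is a finite combination $\nu_i$ of evaluations on $[-1,1]$, of total absolute weight at most $3^L$, that returns the $i$th coefficient of every polynomial of degree at most $L$.

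The function $(1+js)^{3/2}$ differs from $\sum_{i\le L}\binom{3/2}{i}120^{-i}\sigma^is^i$ by at most $120^{-L}$. Apply $\nu_i$ in $s$ and $\nu_{i'}$ in $\sigma$ to $k$. This produces a singular $N\times N$ matrix whose entries are within $9^L(\eta+120^{-L})$ of those of
\[
\diag\Bigl(\tbinom{3/2}{i}120^{-i}\Bigr)_{0\le i<N}.
\]
Consecutive binomial coefficients have ratio of modulus $|3/2-i|/(i+1)\ge1/6$. So the diagonal entries have modulus at least $720^{-N}$, and
\[
N\,9^{4N}\bigl(\eta+120^{-4N}\bigr)\ge720^{-N}.
\]
Since $N(9/120)^{4N}\le\frac12720^{-N}$, we conclude that $\eta\ge(2N)^{-1}(720\cdot9^4)^{-N}\ge10^{-7N}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
Let $R_1$ be the monic factor of $R$ that contains its roots of modulus at most $2$. It is real. Let $|z|=4$ and $s\in[-1,1]$. A root $\zeta$ of $R_1$ has $2\le|z-\zeta|\le6$. Any other root of $R$ has
\[
|z-\zeta|\le4+|\zeta|\le6(|\zeta|-1)\le6|s-\zeta|.
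\]
Multiplying these bounds gives $\|R\|_\circ|R_1(s)|\le6^8|R(s)|$.

Let $p$ interpolate $\phi$ at the roots of $W(z)=z^kR_1(z)$, counted with multiplicity. Then $p$ is real, of degree less than $k+8$. Hermite's formula gives
\[
|\phi(s)-p(s)|=\left|\frac1{2\pi i}\oint_{|z|=4}\frac{W(s)\,\phi(z)}{W(z)(z-s)}\,dz\right|\le\frac43\,4^{-k}\|\phi\|_\circ|R_1(s)|.
\]
Combining the two estimates proves the lemma.
\end{proof}

\end{document}
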